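# Approximability of the Unsplittable Flow Problem with Fixed Routes: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Unsplittable Flow Problem (UFP) when every demand has a fixed route, as it does on a tree. Consider any class of route systems that is closed under deleting routes, contracting edges and adding single-edge routes. We give a combinatorial condition under which UFP on the class has a deterministic $(1-\varepsilon)$-approximation in time $2^{\mathrm{poly}(\log N,\log L,1/\varepsilon)}$, where $N$ is the input length and $L$ bounds the capacities and requirements. On every such class that violates the condition, this running time is impossible, assuming that 3SAT needs circuits of size $2^{z^{\Omega(1)}}$ at all large input lengths $z$. We prove a parallel dichotomy for unbounded numbers.

The condition excludes large, mildly stretched copies of Demand Matching on a star. Thus the instance known to make trees hard is, up to stretching, the only obstruction. A single algorithm covers all the tractable classes. It needs no decomposition of the input, and it extends to packing integer programs that exclude the same obstruction.

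## 1 Introduction

An instance of the Unsplittable Flow Problem (UFP) with fixed routes has a set $E$ of $m$ edges with capacities $c_e$, and $n$ demands. Demand $i$ has a route $P_i\subseteq E$, a requirement $\rho_i$ and a profit $w_i$. We seek a most profitable set of demands whose total requirement on each edge is within its capacity. All numbers are positive integers, capacities and requirements are at most $L$, and the input has $N$ bits. We call $(E;P_1,\dots,P_n)$ the *route system* of the instance. The model includes UFP on lines and trees, multicast requests, and networks with prescribed routing.

Arackaparambil, Chakrabarti and Huang [ACH09] asked what structure makes UFP hard to approximate. They gave a quasi-polynomial time approximation scheme (quasi-PTAS) for trees with $\mathrm{polylog}(n)$ leaves and bounded numbers, meaning $L\le 2^{\mathrm{polylog}(n)}$. They also showed that $n^{\Omega(1)}$ leaves suffice for APX-hardness, by placing Demand Matching on a star. As Table 1 shows, the number of leaves cannot be the whole answer. The arrangement of the routes matters, and so does the range of the numbers.

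| Routes | Approximation scheme | Hardness |
|---|---|---|
| Paths on a line | Quasi-PTAS [BCES06, BGK+15]; PTAS [GMW22] | NP-hard |
| Paths in a tree with polylog leaves | Quasi-PTAS for bounded numbers [ACH09] | NP-hard |
| Upward paths in any rooted tree | Quasi-PTAS for bounded numbers [ACEW18] | APX-hard for arbitrary numbers [ACEW18] |
| Paths in a star | | APX-hard [SV02] |

Table 1: Earlier results on approximation schemes for UFP with fixed routes

We answer the question for all hereditary classes, for schemes whose exponent is polynomial in $1/\varepsilon$, as in [BCES06, ACH09]. A class $\mathcal C$ of route systems is *hereditary* if it is closed under deleting a route, contracting an edge (removing it from $E$ and from all routes), and adding a route that consists of one edge. We write $\mathrm{UFP}(\mathcal C)$ for the problem restricted to route systems in $\mathcal C$.

**Definition 1 (Pile graph).** Give each demand $i$ an integer *level* $\lambda(i)$. The resulting *pile graph* is bipartite. One side consists of the demands, and the other of the *piles* $(e,j)\in E\times\mathbb Z$. Demand $i$ is adjacent to $(e,j)$ if $e\in P_i$ and $\lambda(i)\ge j$. The graph *has $K$ levels* if $\lambda$ takes at most $K$ values.

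**Definition 2 (Web).** For $t\ge3$, a *$t$-web of depth $r$* is a graph of minimum degree at least 2 made of $t$ disjoint rooted trees of height at most $r$, and one further vertex, a *link*, for each pair of trees. A link has exactly one neighbor in each of its two trees, and there are no other edges.

Throughout, "contains" means as an *induced* subgraph. For example, take a star with $t$ leaves and one demand for each pair of leaves. Its one-level pile graph contains a $t$-web of depth 0. Deeper webs are stretched versions of this Demand Matching instance.

**Definition 3 (Tame class).** A class is *tame* if there is a constant $c$ with the following property: whenever a $K$-level pile graph of a member contains a $t$-web of depth $r\ge1$, we have $t\le(2rK)^c$. It is *strongly tame* if $t\le(2r)^c$ regardless of $K$.

**Theorem 1.** *Let $\mathcal C$ be hereditary. If $\mathcal C$ is tame, then $\mathrm{UFP}(\mathcal C)$ has a deterministic $(1-\varepsilon)$-approximation in time $2^{\mathrm{poly}(\log N,\log L,1/\varepsilon)}$. If $\mathcal C$ is strongly tame, the time is $2^{\mathrm{poly}(\log N,1/\varepsilon)}$.*

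**Theorem 2.** *Assume that for some $\gamma>0$ and all sufficiently large $z$, no circuit of size $2^{z^\gamma}$ decides 3SAT on inputs of length $z$. Let $\mathcal C$ be hereditary. If $\mathcal C$ is not tame, then $\mathrm{UFP}(\mathcal C)$ has no approximation scheme with the first running time of Theorem 1. If $\mathcal C$ is not strongly tame, it has none with the second.*

Theorem 1 follows from a statement about individual instances of a broader problem. In a *packing integer program*, demand $i$ puts an arbitrary integer load $a_{ei}\ge0$ on each edge $e$. Its *density graph* joins $i$ to the pile $(e,j)$ when $a_{ei}/w_i\ge2^j$. For UFP this is the pile graph with $\lambda(i)=\lfloor\lg(\rho_i/w_i)\rfloor$.

**Theorem 3.** *Given a packing integer program, $\varepsilon\in(0,1)$ and $t\ge3$, a deterministic algorithm running in time $2^{\mathrm{poly}(t,\log N,1/\varepsilon)}$ either finds a feasible $(1-\varepsilon)$-approximate solution, or correctly reports that the density graph contains a $t$-web of depth $O(\varepsilon^{-1}\log^2n\log t)$.*

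Excluding webs is often easy. Here are three consequences, whose terms are defined in Section 5.

**Corollary 4.** *UFP with fixed routes has a deterministic $(1-\varepsilon)$-approximation in the following times.*

*(a) $2^{\mathrm{poly}(\mu,\log N,\log L,1/\varepsilon)}$, if the incidence graph of routes and edges has mim-width at most $\mu$. No decomposition need be given. This includes trees with any number of leaves in which every route heads for one of $\mu$ target vertices.*

*(b) $2^{\mathrm{poly}(g,\log N,1/\varepsilon)}$, if the network has $g$ segments and every route is connected, for example a path or a multicast tree.*

*(c) $2^{\mathrm{poly}(\log N,1/\varepsilon)}$, if the routes are non-crossing paths in a plane graph and $w_i=\rho_i$.*

Part (a) contains both tree results in Table 1: take the leaves as targets, or the root alone. Part (b) removes the bound on the numbers from the scheme of [ACH09].

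None of our algorithms uses a no-bottleneck assumption or exceeds a capacity. Theorem 2 does not claim APX-hardness. Its hypothesis concerns circuits and all large lengths because an arbitrary class may have webs only at rare sizes, with no efficient way to find them. Closure under single-edge routes cannot be dropped. If each edge lies on two routes and the resulting conflict graph is bipartite, UFP is a minimum cut problem even when there are large webs.

**Our Techniques:** Bansal et al. [BCES06] cut a line in the middle and guess an approximate load profile for each profit density class. A general route system has neither a middle nor simple profiles. We instead guess a profit-weighted sample of the optimum. On each edge, the sample identifies the largest pile that holds only a tiny fraction of the optimal profit. We split the demands into two parts, losing little profit, so that each of these light piles avoids one part.

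A second sample estimates the load of the part that avoids the pile. The other part receives *all* the remaining capacity, so its load never has to be estimated. The next pile down is heavy, and therefore discarding a little of the optimum frees enough capacity to cover the sampling error. If we cannot split, a minimax argument gives a distribution on short paths that rarely touches any one light pile. Independent paths from this distribution form a web.

Several ingredients come from work on independent sets and separators. Recursion on separators that are cheap for an unknown optimum follows [AW13], and detecting heavy neighborhoods by sampling the optimum follows [CPPT20]. The duality between separators covered by few sets and distributions on paths appears in [KLS+24, CEL25]. Korhonen and Lokshtanov [KL24] build induced minors from random paths. Tameness is an induced analogue of polynomial expansion [DN16]. The closest general algorithm we know is the quasi-PTAS of Bonnet and Chang [BC26] for weighted independent set in graphs excluding an induced minor. There all constraints are pairwise. Here an edge can carry many selected demands from both sides of a separator, and its capacity must be divided between them.

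## 2 Preliminaries

We work with a packing integer program with $n\ge2$ and $m\ge1$. Write
$$w(S)=\sum_{i\in S}w_i,\qquad \mathrm{load}(S,e)=\sum_{i\in S}a_{ei},\qquad \pi_{ei}=a_{ei}/w_i .$$
The neighborhood of the pile $(e,j)$ in the density graph is $A(e,j)=\{i:\pi_{ei}\ge2^j\}$. There are at most $mn$ distinct nonempty sets of this form. Two vertex sets in a graph are *apart* if they are disjoint and no edge joins them.

Every cycle in a web passes through at least three links, so a web has no 4-cycle. Two piles at the same edge have nested neighborhoods. Since a web has minimum degree at least 2, it follows that **a web uses at most one pile at each edge**. Also, every childless tree vertex is adjacent to a link, so a $t$-web of depth $r$ has $O(t^2(r+1))$ vertices.

**Lemma 5.** *Let $H$ be a simple graph with at most $t$ vertices, all of degree 2 or 3. A $t$-web of depth $r$ contains a subdivision of $H$ in which each edge becomes a path of length between 2 and $4r+2$. It can be found in polynomial time.*

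*Proof.* Assign distinct trees to the vertices of $H$, and keep the links that correspond to edges of $H$. In each assigned tree, keep the minimal subtree that connects its two or three kept links. Together with those links it is a path or a subdivided claw. Take an inner vertex of the path, or the center of the claw, as the image of the vertex. Its distance to each of these links is between 1 and $2r+1$. □

**Lemma 6.** *Let $\theta,\delta\in(0,1)$, $k\ge6\theta^{-2}\ln(4M)$ and $\omega=ku$, where $u>0$. Let $V$ be a set of demands with $w(V)\le2\omega$ and $w_i\le u$ for all $i\in V$. Let $\mathcal F$ be a family of at most $M$ functions $V\to[0,1]$.*

*(a) Some $R\subseteq V$ with $|R|\le3k$ satisfies, for all $f\in\mathcal F$,*
$$\Big|u\sum_{i\in R}f(i)-\sum_{i\in V}w_if(i)\Big|\le\theta\omega .$$

*(b) Some $J\subseteq V$ with $w(J)\le\delta w(V)+\theta\omega$ satisfies, for all $f\in\mathcal F$,*
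$$\Big|\sum_{i\in J}w_if(i)-\delta\sum_{i\in V}w_if(i)\Big|\le\theta\omega .$$

*Proof.* Add the constant function 1 to $\mathcal F$. Include each $i$ independently, with probability $w_i/u$ for (a) and $\delta$ for (b). Each random sum, divided by $u$, has independent terms in $[0,1]$ and variance at most $2k$. By Bernstein's inequality, it deviates from its mean by more than $\theta k$ with probability at most $2e^{-\theta^2k/5}<1/(2M)$. Take a union bound. The constant function gives the bounds on $|R|$ and $w(J)$. □

## 3 A Quasi-PTAS in the Absence of Webs

This section proves Theorems 3 and 1. We give the pseudocode, bound its running time, and then establish correctness. The parameters are
$$d=\lceil40\ln n\rceil,\quad D=\lceil4d/\varepsilon\rceil,\quad\delta=1/D,\quad\Lambda=D(\lfloor\lg n\rfloor+1),\quad s=2\Lambda+1,$$
$$h=\lceil1000\,t^4s^2\ln(2n)\rceil,\quad\eta=\frac{\delta}{3h},\quad\theta=\frac{\delta\eta}8,\quad k=\lceil6\theta^{-2}\ln(4mn)\rceil .$$

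The main routine PACK is first called with all the demands and the given capacities. Its guess $\omega$ is the approximate optimal profit, $T$ is the set of most profitable optimal demands, and $R,R'$ are the two samples.

**Algorithm 1: PACK$(U,c)$**

1. If $|U|\le1$, return the best feasible subset of $U$. Otherwise record the solution $\emptyset$.
2. For each $\omega\in\{1,2,4,\dots\}$ with $\omega\le w(U)$, and all $T,R\subseteq U$ of size at most $3k$:
   - Set $u\leftarrow\omega/k$ and $(A_e,\tau_e)_{e\in E}\leftarrow$ LIGHT-PILES$(U,R)$.
   - For each $(U_1,U_2)$ returned by SPLIT$(U,(A_e))$, and each $R'\subseteq U$ of size at most $3k$:
     - For each edge $e$, let $b=b(e)\in\{1,2\}$ be least with $U_b\cap A_e=\emptyset$, and set
     $$c^b_e\leftarrow\Big\lfloor u\sum_{i\in R'\cap U_b}\pi_{ei}+\theta\omega\tau_e\Big\rfloor,\qquad c^{3-b}_e\leftarrow c_e-\mathrm{load}(T,e)-c^b_e .$$
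     - If $c^1,c^2\ge0$, record $T\,\cup$ PACK$(U_1\setminus T,c^1)\,\cup$ PACK$(U_2\setminus T,c^2)$.
3. Return a recorded solution of maximum profit.

**Algorithm 2: LIGHT-PILES$(U,R)$**

1. For each edge $e$, find the largest $j$ with $|R\cap A(e,j)|\ge2\eta k$.
   - If it exists, set $A_e\leftarrow U\cap A(e,j+1)$ and $\tau_e\leftarrow2^{j+1}$.
   - Otherwise, set $A_e\leftarrow\{i\in U:a_{ei}>0\}$ and $\tau_e\leftarrow0$.
2. Return $(A_e,\tau_e)_{e\in E}$.

**Algorithm 3: SPLIT$(U,(A_e))$**

1. For each $Y\subseteq E$ with $|Y|\le h$:
   - Let $U_Y=U\setminus\bigcup_{e\in Y}A_e$. Let $\Gamma_Y$ be the graph on $U_Y$ in which two demands are adjacent if they lie in a common $A_e$.
   - If every ball of radius $\Lambda$ in $\Gamma_Y$ has at most $0.9|U|$ vertices, return the $D$ pairs of Lemma 7.
2. Stop the entire algorithm and report a web.

In both cases of LIGHT-PILES, $A_e$ is the neighborhood within $U$ of some pile at $e$, and
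$$\pi_{ei}\le\tau_e\quad\text{for all }i\in U\setminus A_e.\tag{1}$$

The pairs returned by SPLIT are obtained by ball growing in the style of [Awe85].

**Lemma 7.** *Suppose $Y$ passes the test in SPLIT. In time polynomial in $N$ and $D$ we can find $D$ pairs $(U_1,U_2)$ of disjoint subsets of $U_Y$ such that*

1. *in each pair, $|U_1|,|U_2|\le\frac{39}{40}|U|$, and no $A_e$ meets both $U_1$ and $U_2$;*
2. *the $D$ sets $U_Y\setminus(U_1\cup U_2)$ are pairwise disjoint.*

*Proof.* All distances are in $\Gamma_Y$. We grow a set $C$, initially empty. Let $C^+$ be the set of vertices within distance $D$ of $C$. We maintain $|C^+|\le2|C|$.

While $|C^+|+|U\setminus U_Y|<|U|/20$, pick $v\in U_Y\setminus C^+$. Let $B_j$ be the ball of radius $jD$ about $v$, with $C^+$ removed. Since $|B_0|=1$, some $j\le\lfloor\lg n\rfloor$ has $|B_{j+1}|\le2|B_j|$. Add $B_j$ to $C$. The new vertices of $C^+$ lie in $B_{j+1}$. So the invariant is preserved, and $C^+$ gains at most $0.9|U|$ vertices.

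At termination, $|C^+|\le0.95|U|$ and $|C|+|U\setminus U_Y|\ge|U|/40$. For $j=1,\dots,D$, output
$$U_1=\{i\in U_Y:\mathrm{dist}(C,i)<j\},\qquad U_2=\{i\in U_Y:\mathrm{dist}(C,i)>j\},$$
where infinite distances are allowed. The size bounds hold because $U_1\subseteq C^+$ and $U_2\subseteq U_Y\setminus C$. Each $A_e\cap U_Y$ is a clique, so it cannot meet both sides. The omitted sets are distinct distance layers. □

**Lemma 8.** *The algorithm runs in time $2^{\mathrm{poly}(t,\log N,1/\varepsilon)}$, and any solution it returns is feasible.*

*Proof.* By Lemma 7, the recursion has depth at most $d$. A call makes at most $ND(n+1)^{9k}$ guesses, each with at most two recursive calls. SPLIT examines at most $(m+1)^h$ sets. All of $d,D,h,k$ are polynomial in $t$, $\log N$ and $1/\varepsilon$. Feasibility follows by induction from $\mathrm{load}(T,e)+c^1_e+c^2_e=c_e$. □

We next show that a report of a web is always correct. The first step turns a loose embedding into an induced subdivision, much as in [KL24].

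**Lemma 9.** *Let $H$ be a simple graph with all degrees 2 or 3, and let $H'$ replace each edge of $H$ by a path of five edges. Suppose each edge $f$ of $H'$ is assigned a connected set $Z_f$ of at most $2s$ vertices in a bipartite graph $B$. Suppose $Z_f$ and $Z_{f'}$ intersect when $f$ and $f'$ share an end, and are apart otherwise. Then $B$ contains a subdivision of $H$ whose paths have length at most $18s$.*

*Proof.* We use the following fact (cf. [DP09]): any three vertices $a,b,c$ of degree 1 in a connected bipartite graph are the leaves of an induced subdivided claw. To see this, take a shortest $a$–$b$ path $P$, and a shortest path from $c$ to a vertex $q$ that has a neighbor on $P$. If $q$ has just one such neighbor, we are done. Otherwise its first and last neighbors on $P$ are nonadjacent, by bipartiteness. Delete the part of $P$ strictly between them.

For $v\in V(H)$, let $X_v$ be the union of the $Z_f$ with $f$ incident to $v$. For $uv\in E(H)$, let $X_{uv}$ be the union of the three middle sets of its path. All these sets are connected. The $X_v$ are pairwise apart, and so are the $X_{uv}$. Moreover, $X_{uv}$ meets $X_u$ and $X_v$ and is apart from every other $X_{v'}$.

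Inside $X_{uv}$, take a shortest path $Q_{uv}$ from the closed neighborhood of $X_u$ to that of $X_v$. Its ends lie in the second and fourth sets of the path for $uv$. These are apart, so $Q_{uv}$ has at least three vertices. By minimality, it avoids $X_u\cup X_v$, only its first vertex has a neighbor in $X_u$, and only its last vertex has a neighbor in $X_v$.

For each $v$, consider the graph induced by $X_v$ and the last two vertices of each path arriving at $X_v$. It is connected, and the second-to-last vertices have degree 1 in it. Join these vertices by an induced path if $v$ has degree 2, and by an induced subdivided claw otherwise. These trees and the paths $Q_{uv}$ together induce a subdivision of $H$. The path representing $uv$ lies in $X_u\cup X_{uv}\cup X_v$, which has at most $18s$ vertices. □

**Lemma 10.** *If SPLIT reports a web, then the density graph contains a $t$-web of depth $18s\lceil\lg t\rceil$.*

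*Proof.* Let $B$ be the bipartite graph that joins $i\in U$ to $e\in E$ when $i\in A_e$. It is an induced subgraph of the density graph, and we refer to its vertices $e$ as piles. A *connector* for $i,i'\in U$ is a connected vertex set of $B$ that includes $i$ and $i'$, has at most $s$ demands, and has between 1 and $s$ piles. Put $p=\ln(2n)/h$.

*A game.* The first player chooses $e\in E$. The second chooses $C\subseteq U$ with $|C|>0.9|U|$, and a connector for every ordered pair in $C^2$. The second player pays the number of pairs whose connector has a demand in $A_e$, divided by $|U|^2$.

Fix a distribution $y$ on $E$. Call $i$ *exposed* if $\Pr_{e\sim y}[i\in A_e]>p$. Form $Y$ from $h$ independent draws from $y$. An exposed demand lies in $U_Y$ with probability at most $e^{-ph}=1/(2n)$. So for some $Y$, no demand of $U_Y$ is exposed.

This $Y$ failed the test, so $\Gamma_Y$ has a ball $C$ of radius $\Lambda$ with $|C|>0.9|U|$. In particular $|C|\ge2$. Join each pair in $C^2$ by shortest paths to the center, inserting a pile at each step. If both members of the pair are the center, take the center and one adjacent pile. These connectors have no exposed demand, so the expected payment against $y$ is at most $sp$.

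By the minimax theorem, the second player has a mixed strategy whose expected payment is at most $sp$ against every $e$.

*Random connectors.* Let $U^*$ be the set of demands that lie in $C$ with probability at least $2/3$ under this strategy. Since $|U\setminus C|<0.1|U|$ always, we have $|U^*|\ge0.7|U|$. Any $i,i'\in U^*$ both lie in $C$ with probability at least $1/3$. Let $\mathcal D_{ii'}$ be the distribution of their connector conditioned on this event. Choose $i,i'\in U^*$ uniformly and independently, and draw $Z$ from $\mathcal D_{ii'}$. For every $e$,
$$\Pr[Z\cap A_e\ne\emptyset]\le\frac{3sp}{0.7^2}<7sp .$$
If two connectors are not apart, then a pile of one is adjacent to a demand of the other. This also holds when they share a vertex, because every vertex of a connector has a neighbor in it. Hence two independent copies of $Z$ fail to be apart with probability at most $14s^2p$.

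*The web.* Take $t$ full binary trees, each with $t-1$ leaves and height at most $\lceil\lg t\rceil$. Identify leaves in pairs so that every two trees share one leaf. The resulting graph $H$ is a $t$-web with degrees 2 and 3 and fewer than $2t^2$ edges. Form $H'$ as in Lemma 9.

Map the vertices of $H'$ independently and uniformly to $U^*$. For each edge $f$, with ends mapped to $i$ and $i'$, draw $Z_f$ independently from $\mathcal D_{ii'}$. Edges with a common end get intersecting connectors. Edges without a common end get independent copies of $Z$, and there are fewer than $50t^4$ such pairs. The probability that some such pair is not apart is at most $700t^4s^2p\le0.7$. So Lemma 9 applies to some outcome, and the subdivision of $H$ that it gives is the required web. □

It remains to show that one level of recursion loses little profit. Write $\mathrm{OPT}(U,c)$ for the optimal profit from demands $U$ with capacities $c$.

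**Lemma 11.** *If $|U|\ge2$, $\mathrm{OPT}(U,c)>0$ and no web is reported, then PACK$(U,c)$ makes a guess with $c^1,c^2\ge0$ and*
$$w(T)+\mathrm{OPT}(U_1\setminus T,c^1)+\mathrm{OPT}(U_2\setminus T,c^2)\ge(1-4\delta)\,\mathrm{OPT}(U,c).$$

*Proof.* Let $\mathcal O$ be optimal, and take $\omega$ with $\omega\le w(\mathcal O)<2\omega$. Let $T=\{i\in\mathcal O:w_i>u\}$, so that $|T|<2k$. Put $V=\mathcal O\setminus T$.

*The light piles.* Choose $R$ by Lemma 6(a), applied to $V$ and the indicator functions of the sets $A(e,j)$. Since $\theta\le\eta$, the output of LIGHT-PILES satisfies
$$w(V\cap A_e)\le3\eta\omega\quad\text{for every }e,\tag{2}$$
$$w(\{i\in V:\pi_{ei}\ge\tau_e/2\})\ge\eta\omega\quad\text{whenever }\tau_e>0.\tag{3}$$

*The split.* Let $Y$ be the set used by SPLIT. By (2), $w(V\setminus U_Y)\le3h\eta\omega=\delta\omega$. By Lemma 7, one of the $D$ pairs omits at most $\delta w(V)$ further profit of $V$. For this pair,
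$$w(V\setminus(U_1\cup U_2))\le2\delta w(\mathcal O).\tag{4}$$

*The slack.* Choose $J\subseteq V$ by Lemma 6(b), for the same indicator functions. Then $w(J)\le2\delta w(\mathcal O)$. If $\tau_e>0$, the part of $J$ inside the set in (3) has profit at least $\delta\eta\omega-\theta\omega\ge\delta\eta\omega/2$. Hence
$$\mathrm{load}(J,e)\ge\frac{\tau_e}2\cdot\frac{\delta\eta\omega}2=2\theta\omega\tau_e .\tag{5}$$
This also holds trivially when $\tau_e=0$.

*The capacities.* Put $V_b=(V\cap U_b)\setminus J$ for $b=1,2$. For each $e$ with $\tau_e>0$, let $f_e(i)=\pi_{ei}/\tau_e$ on $U_{b(e)}$, and $f_e(i)=0$ elsewhere. By (1), $f_e$ takes values in $[0,1]$. Choose $R'$ by Lemma 6(a), applied to $V\setminus J$ and these functions. With $b=b(e)$,
$$\Big|u\sum_{i\in R'\cap U_b}\pi_{ei}-\mathrm{load}(V_b,e)\Big|\le\theta\omega\tau_e .$$
If $\tau_e=0$, this holds because both terms vanish by (1). Loads are integers, so with (5) we get
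$$\mathrm{load}(V_b,e)\le c^b_e\le\mathrm{load}(V_b,e)+\mathrm{load}(J,e).$$
The sets $T,J,V_1,V_2$ are disjoint subsets of the feasible set $\mathcal O$. Therefore
$$c^{3-b}_e\ge c_e-\mathrm{load}(T\cup J\cup V_b,e)\ge\mathrm{load}(V_{3-b},e).$$
So $V_1$ and $V_2$ are feasible for the two recursive calls. By (4) and the bound on $w(J)$, we have $w(T\cup V_1\cup V_2)\ge(1-4\delta)w(\mathcal O)$. □

*Proof of Theorem 3.* Lemma 8 gives the running time and feasibility. Lemma 10 justifies any report of a web, since $s=O(\varepsilon^{-1}\log^2n)$. If there is no report, induction with Lemma 11 gives the ratio $(1-4\delta)^d\ge1-\varepsilon$. □

*Proof of Theorem 1.* Delete the demands that are infeasible on their own. Then delete those with profit below $\varepsilon w_{\max}/n$, which loses at most an $\varepsilon$ fraction of the optimum. The density graph is now a pile graph with $Q=O(\log(nL/\varepsilon))$ levels.

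Run Theorem 3 with $t=3,4,\dots$ until it returns a solution. If $\mathcal C$ is tame, a report of a web implies $t\le O(Q\varepsilon^{-1}\log^2n\log t)^c$. This bounds $t$ by a polynomial in $\log n$, $\log L$ and $1/\varepsilon$. If $\mathcal C$ is strongly tame, the factor $Q$ is absent. Finally, rescale $\varepsilon$. □

## 4 Hardness of UFP on Classes That Are Not Tame

We reduce from independent set in cubic graphs. Write $\alpha(H)$ for the independence number of $H$. By [ALM+98, AK00], there are a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas to pairs $(H,\kappa)$, with $H$ simple and cubic, such that $\alpha(H)\ge\kappa$ if the formula is satisfiable and $\alpha(H)\le\kappa-\gamma_0|V(H)|$ otherwise.

**Lemma 12.** *Let $\mathcal C$ be hereditary, and suppose a $K$-level pile graph of a member contains a $t$-web of depth $r\ge1$. There is an advice string of length $\mathrm{poly}(t,r)$ with which we can do the following in time $\mathrm{poly}(t,r)$. Given a simple cubic graph $H$ on $\nu\le2t/5$ vertices, we construct an integer $\sigma$ and a unit-profit instance of $\mathrm{UFP}(\mathcal C)$ with*
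$$\log L=O(K\log(tr)),\qquad\mathrm{OPT}=\alpha(H)+\sigma\le18\nu r .$$

*Proof.* The advice consists of the web, the routes of its demands restricted to the edges of its piles, and the relative order of the levels.

Subdivide each edge of $H$ once, which gives $5\nu/2\le t$ vertices, and apply Lemma 5. We obtain an induced subgraph $F$ of the pile graph that is a subdivision of $H$, with paths of length between 4 and $8r+4$. It has $M\le18\nu r$ vertices. Each path has a pile among its inner vertices. On every path with an odd number of inner vertices, *mark* one such pile.

Delete all demands outside $F$, and contract all edges that have no pile in $F$. Each remaining edge has exactly one pile in $F$. Renumber the levels of the remaining demands, in order, as $1,\dots,K'$, where $K'\le\min(K,M)$. Set $\rho_i=M^{\lambda(i)}$.

Consider an edge $e$, and let $j$ be the lowest level of a neighbor of its pile in $F$. Since $F$ is induced, the remaining demands that use $e$ but are not neighbors of the pile all have level below $j$. Their total requirement $g_e$ is thus less than $M^j$, and so less than the requirement of any neighbor. We set the capacity of $e$ as follows.

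- If the pile is marked, with neighbors $i$ and $i'$, set $c_e=\max(\rho_i,\rho_{i'})+g_e$. A set of demands overloads $e$ exactly when it includes both $i$ and $i'$.
- If the pile is unmarked, let $x_e$ be the total requirement of its neighbors. Add a new demand with route $\{e\}$ and requirement $x_e$, and set $c_e=x_e+g_e$. A set overloads $e$ exactly when it includes the new demand and at least one neighbor.

The route system is in $\mathcal C$, and all numbers are at most $4M^{K'}$. Identify each new demand with its pile. The feasible sets are then exactly the independent sets of the graph $F'$ obtained from $F$ by replacing each marked pile with an edge between its neighbors.

The graph $F'$ is a subdivision of $H$ with an even number of inner vertices on each path. Subdividing an edge twice raises the independence number by exactly one [Pol74]. So $\mathrm{OPT}=\alpha(H)+\sigma$ with $\sigma=(|V(F')|-\nu)/2$, and $\mathrm{OPT}\le M$. □

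*Proof of Theorem 2.* Suppose $\mathcal C$ is not tame but has a scheme with the first running time. Choose a constant $a$ so that formulas of length $z\ge2$ map to graphs with at most $z^a$ vertices.

For every integer $b\ge1$ there are $r$ and $K$, and a $t$-web of depth $r$ in a $K$-level pile graph of a member of $\mathcal C$, with $t>(2rK)^b$. Put $z=\lfloor(2t/5)^{1/a}\rfloor$. Given a formula of length $z$, compute $(H,\kappa)$, apply Lemma 12, and run the scheme with $\varepsilon=\gamma_0/(20r)$. Its additive error is at most $18\nu r\varepsilon<\gamma_0\nu$. Hence the profit it returns exceeds $\kappa+\sigma-\gamma_0\nu$ exactly when the formula is satisfiable.

Here $N=\mathrm{poly}(t)$, $\log L=O(K\log t)$ and $1/\varepsilon=O(r)$. Hard-wiring the advice gives a circuit whose size has logarithm at most
$$(2rK\log t)^{c'}\le t^{c'/b}\log^{c'}t,$$
for a constant $c'$ independent of $b$. As $b$ grows, $t$ and $z$ tend to infinity, and this bound falls below $z^\gamma=\Theta(t^{\gamma/a})$. This contradicts the hypothesis.

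If $\mathcal C$ is not strongly tame, use webs with $t>(2r)^b$. Lemma 12 still gives $N=\mathrm{poly}(t)$, whatever $K$ is. The second running time does not involve $L$, so the same argument applies. □

## 5 Route Systems Without Large Webs

We now prove Corollary 4. In each case we exclude $t$-webs of every depth for a suitable $t$, and apply Theorem 3.

*Proof of Corollary 4(a).* A graph has *mim-width* at most $\mu$ [Vat12] if its vertices can be placed at distinct leaves of a subcubic tree with the following property. For the vertex bipartition defined by any tree edge, the bipartite graph of crossing edges has no induced matching of size greater than $\mu$.

Preprocess as in the proof of Theorem 1, leaving $Q=O(\log(nL/\varepsilon))$ levels, and suppose there is a $t$-web. We may raise the index $j$ of each of its piles to the next level that is in use, since this changes no adjacency. The web has at most one pile per edge, so its vertices correspond to distinct vertices of the incidence graph.

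Some tree edge has at least $t/3$ of the web's roots on each side. Form $\lceil t/3\rceil$ disjoint pairs of roots from opposite sides. The two trees and the link of each pair form a connected set, and these sets are pairwise apart. Choosing a crossing edge in each gives an induced matching of the pile graph.

At least $t/(3Q)$ edges of this matching have piles with the same index $j$. All their demands have level at least $j$, so among these vertices adjacency is the same as incidence. Hence $t\le3Q\mu$.

For the claim about trees, a route *heads for* a target if it is an initial part of the path from one of its ends, its source, to that target. Subdivide each edge $e$, and hang a leaf for $e$ at the new vertex. Hang a leaf for each demand at its source, and a marker leaf at each target. Split vertices of high degree to make the tree subcubic.

Fix a tree edge and a target, and consider the demands heading for that target. Those on the marker's side use no edge on the other side. Those on the other side use nested sets of edges on the marker's side. So a crossing induced matching has at most one demand per target. □

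The other two parts use a classical observation [Sin66].

(∗) *Five trees of a web, with their ten links, do not form the intersection graph of polygonal curves in the plane.*

Indeed, the trees would give five disjoint connected sets, joined in pairs by ten disjoint curves that avoid the other three sets. This would be a $K_5$ minor of a plane graph.

*Proof of Corollary 4(b).* A network has $g$ *segments* if its edges can be partitioned into $g$ paths whose inner vertices have degree 2 in the network. A tree with $\ell$ leaves has fewer than $2\ell$ segments [ACH09]. Order each segment from left to right. Call a demand *local* if its route lies in one segment, and *global* otherwise. Suppose there is a $t$-web with $t=10(4g+1)$, and divide its trees into groups of five.

Each group, with its ten links, includes a global demand. Otherwise it lies in one segment, by connectivity. In that case, draw each demand as a horizontal interval at a distinct height between $\lambda(i)$ and $\lambda(i)+1$. Draw each pile $(e,j)$ as a long vertical segment above the midpoint of $e$, rising from height $j$. This contradicts (∗).

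Pick one global demand from each group. Order all demands by level, breaking ties arbitrarily. Cut the order into *low* and *high* demands so that half of the picked demands are of each kind. Pair the groups, a low pick with a high pick, and join each pair by one link. This gives $4g+1$ connected sets that are pairwise apart.

In each set, take a shortest path from a high global demand $a$ to a low global demand $b$. Its inner demands are local, so its piles lie in one segment. The route of $a$ covers that segment from the edge of the first pile to the left end or to the right end. The same holds for $b$ and the last pile. There are $4g$ choices of a segment and two directions, so two paths $P$ and $P'$ make the same choice.

Let their ends be $a,b$ and $a',b'$, and let their last piles be $(e,j)$ and $(e',j')$. By symmetry, assume that $b$ and $b'$ extend to the left.

We claim that all piles of $P$ lie on the same side of $e'$. If not, some local demand $x$ of $P$ uses $e'$ and is adjacent to a pile $(f,j'')$ of $P$ with $f$ to the left of $e'$. Since $x$ is not adjacent to $(e',j')$, we have
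$$j''\le\lambda(x)<j'\le\lambda(b').$$
Then $b'$ is adjacent to $(f,j'')$, although $P$ and $P'$ are apart. This proves the claim.

Next, $a$ does not use $e'$, because $\lambda(a)\ge\lambda(b')\ge j'$. If $a$ extends to the left, the first pile of $P$ is therefore to the left of $e'$, and by the claim so is $e$. Exchanging $P$ and $P'$ shows that $e'$ is to the left of $e$, a contradiction. If $a$ extends to the right, each of $e$ and $e'$ is likewise to the right of the other. □

*Proof of Corollary 4(c).* Paths in a plane graph are *non-crossing* if they can be drawn as pairwise disjoint curves in a thin neighborhood of the graph, each following its path. As $w_i=\rho_i$, there is only one level. So a pile of a web is adjacent to exactly those demands of the web that use its edge. Represent each demand by its curve, and each pile by a short curve across its edge. By (∗), there is no 5-web. □

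## References

[ACEW18] A. Adamaszek, P. Chalermsook, A. Ene, and A. Wiese. Submodular unsplittable flow on trees. *Math. Program.*, 172, 2018.

[ACH09] C. Arackaparambil, A. Chakrabarti, and C.-C. Huang. Approximability of the unsplittable flow problem on trees. Dartmouth Computer Science Technical Report TR2009-642, 2009.

[AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237, 2000.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[AW13] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proc. FOCS*, 2013.

[Awe85] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.

[BC26] É. Bonnet and Y. Chang. QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators. arXiv:2610.16025, 2026.

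[BCES06] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *Proc. STOC*, 2006.

[BGK+15] J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *Proc. SODA*, 2015.

[CEL25] M. Chudnovsky, Ajaykrishnan E S, and D. Lokshtanov. (Treewidth, clique)-boundedness and poly-logarithmic tree-independence. arXiv:2510.15074, 2025.

[CPPT20] M. Chudnovsky, Ma. Pilipczuk, Mi. Pilipczuk, and S. Thomassé. Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs. In *Proc. SODA*, 2020.

[DN16] Z. Dvořák and S. Norin. Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.*, 30(2), 2016.

[DP09] N. Derhy and C. Picouleau. Finding induced trees. *Discrete Appl. Math.*, 157, 2009.

[GMW22] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *Proc. STOC*, 2022.

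[KL24] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: Separators, subexponential algorithms, and improved hardness results. In *Proc. SODA*, 2024.

[KLS+24] V. Korchemna, D. Lokshtanov, S. Saurabh, V. Surianarayanan, and J. Xue. Efficient approximation of fractional hypertree width. In *Proc. FOCS*, 2024.

[Pol74] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae*, 15, 1974.

[Sin66] F. W. Sinden. Topology of thin film RC circuits. *Bell System Tech. J.*, 45, 1966.

[SV02] F. B. Shepherd and A. Vetta. The demand matching problem. In *Proc. IPCO*, 2002.

[Vat12] M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.
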